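# Cross-Fitted Teachers Can Teach a Shortcut Backwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A student distilled from a teacher that sees only mediators is expected to ignore shortcuts, and cross-fitting is used to keep an overfit teacher from spoiling this. We ask how much of the shortcut the cross-fitted student actually learns, and we answer for squared-loss students that are additive in the mediator and the shortcut. Cross-fitting turns out to push the student toward the *opposite* of the shortcut. In a Gaussian process model, this push cancels the usual shortcut bias exactly when the student's ridge penalty equals the label noise variance. At that penalty, with a fixed number of folds, every bounded cross-fitted teacher yields invariance at rate $n^{-1/2}$. Even the true regression function does not give this guarantee. Below that penalty, kernel teachers reverse the shortcut, and with whitened features so does every teacher that beats the zero predictor. The reversal can survive unlimited data and a consistent teacher. For a fixed binary distribution, an interpolating student's shortcut weight converges to some $\beta>0$ without cross-fitting, to $0$ with sample splitting, and to $-(1-1/K)\beta$ with $K$-fold cross-fitting.

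## 1 Introduction

Predictors that lean on shortcuts fail when the link between shortcut and label changes (Geirhos et al., 2020). Zapzalka & Makar proposed a remedy, TIPMI, that does not need to know the shortcut. A teacher predicts the label from a mediator that the shortcut cannot affect, and a student learns to copy the teacher from the raw input. A teacher that memorizes would hand the original labels to the student, so TIPMI cross-fits: each fold is labeled by a teacher trained on the other folds, and one student is trained on the pooled result.

To see what pooling can do, take two nearly identical knee joints that fall in different folds. One is diagnosed with osteoarthritis and its X-ray carries a hospital marker. The other is diagnosed as healthy and has no marker. A flexible teacher gives each knee the diagnosis of the other. The student now sees that, of two matching knees, the marked one is the healthy one.

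Existing theory leaves this effect open for two reasons. **(1)** The invariance guarantee for TIPMI concerns population-optimal teachers and students, so it does not see dependence between folds. **(2)** The finite-sample guarantee for cross-fitted distillation (Dao et al., 2021) is an unsigned bound in terms of the student's complexity. It is not small when that complexity is comparable to the sample size.

In this paper, we compute the weight that the student puts on the shortcut. We make four contributions. **(1)** Without a model for the labels, we express this weight through out-of-fold miscalibration. **(2)** In a Gaussian process model, we show that it changes sign at a single penalty, and that the student with this penalty is the only quadratic student whose mean weight vanishes under all cross-fitted teachers. **(3)** With whitened features, we show that the reversal is proportional to the share of signal the teacher has learned, whatever its algorithm. **(4)** We give fixed distributions on which sample splitting is consistent, while cross-fitting the same two learners yields a reversed shortcut in the limit.

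## 2 Related Work

**Privileged information and distillation.** TIPMI combines learning with privileged information (Vapnik & Vashist, 2009; Lopez-Paz et al., 2016) with the anti-causal view of shortcuts (Veitch et al., 2021; Makar et al., 2022). Cross-fitted distillation is due to Dao et al. (2021). Recent theory studies how a teacher's bias reaches the student (Yamamoto & Wainwright, 2026) and computes the exact gain from mixing labels with the outputs of a fixed teacher (Jo & Um, 2026). The effect we study is not an error inherited from any single teacher. It comes from pooling teachers that were trained on one another's folds.

**Side effects of leaving data out.** The closest earlier result is in econometrics. The jackknife instrumental variables estimator (Angrist et al., 1999) has a bias that grows with the number of covariates and opposes the least-squares bias (Ackerberg & Devereux, 2009; Kolesár, 2013). Our Proposition 3(iii), where both learners use least squares, is essentially that trace calculation. Leave-one-out averages are also known to leak held-out labels with a negative sign (Prokhorenkova et al., 2018; Austin et al., 2024), and dependence between folds can change the variance of cross-fitted estimators (Jiang et al., 2022; Fava, 2026). To our knowledge, the threshold and its uniqueness, the formula for arbitrary teachers, and the fixed-distribution limit are new.

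**Borrowed tools.** The forward bias that regularization causes in partially linear models goes back to Rice (1986). Lemma 1 is the cross-validation identity for kriging (Dubrule, 1983). The proof of Proposition 3(i)–(ii) uses the idea behind fingerprinting lemmas in privacy, that an accurate estimator must correlate with the noise in its training data (Dwork et al., 2015; Steinke & Ullman, 2017).

## 3 Preliminaries

### 3.1 Problem Setting

We use the anti-causal graph of Zapzalka & Makar. The label $Y$ causes a mediator $M$, a shortcut $V$ is independent of $M$ given $Y$, and the input $X$ is an invertible function of $(M,V)$. Stacking the $n$ training points into vectors, we assume

$$v=by+\eta,\qquad b>0.$$

Given the mediators, the labels and the teachers, the $\eta_i$ are independent with mean zero, variance $s^2>0$ and fourth moment at most $\zeta s^4$, where $\zeta\ge4$. This covers the binary shortcuts used to evaluate TIPMI: take $Y\in\{\pm1\}$ and $V=Y\xi$, where $\xi$ is an independent sign with mean $b<1$.

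The indices are split into $K\ge2$ equal folds, independently of the data. On vectors and matrices, the subscript $k$ selects fold $k$ and $-k$ selects its complement.

**Definition 1.** *A square-integrable vector $t\in\mathbb R^n$ of teacher labels is cross-fitted if each $t_k$ is a function of $y_{-k}$, the mediators and an independent random seed.*

Let $\mathcal H$ be a reproducing kernel Hilbert space on the mediators, with Gram matrix $G$. The student $f(x)=h(m)+\gamma v$ minimizes

$$\sum_{i=1}^n\big(t_i-h(m_i)-\gamma v_i\big)^2+\lambda\big(\|h\|_{\mathcal H}^2+\kappa\gamma^2\big),\qquad \kappa\ge0.$$

The student need not know which feature is the shortcut. For $\kappa=1$, this is ordinary ridge regression on an arbitrary rotation of the joint feature vector. Minimizing over $h$ leaves $\lambda[(t-\gamma v)^\top A(t-\gamma v)+\kappa\gamma^2]$ with $A=(G+\lambda I)^{-1}$. Hence

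$$\hat\gamma=\frac ND,\qquad N=v^\top At,\qquad D=\kappa+v^\top Av,\tag{1}$$

with $0/0=0$. We allow $\lambda=0$ when $G$ is invertible, which gives minimum-norm interpolation.

Any rule of the form (1), with a nonzero $A\succeq0$ that depends only on the mediators, is a *quadratic student*. Least squares on $v$ and $p$ mediator features is the case $\kappa=0$, $A=I-P$, where $P$ projects onto the feature columns.

### 3.2 Counterfactual Invariance and the Shortcut Weight

Changing the shortcut by one unit changes the student's prediction by $\hat\gamma$. The student is therefore counterfactually invariant exactly when $\hat\gamma=0$. Our yardstick is

$$\beta=\frac{\mathbb E\operatorname{Cov}(Y,V\mid M)}{\mathbb E\operatorname{Var}(V\mid M)},$$

the shortcut weight of the best additive predictor of $Y$ in the source distribution.

**Definition 2.** *The mean shortcut weight $\bar\gamma$, the label scale $\tau$ and the effective sample size $r$ are given by*

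$$\bar\gamma=\frac{\mathbb EN}{\mathbb ED},\qquad \tau^2=\frac{\mathbb E[t^\top At]}{\mathbb ED},\qquad r=\frac{\mathbb ED}{\|A^{1/2}\operatorname{Cov}(v)A^{1/2}\|_{\rm op}}.$$

Each section below says what is held fixed in these expectations.

## 4 How cross-fitting passes on the shortcut

Let $g$ collect the out-of-fold predictions that the *student's own* learning rule makes from mediators and true labels:

$$g_k=W_ky_{-k},\qquad W_k=G_{k,-k}(G_{-k,-k}+\lambda I)^{-1}.$$

Write $\langle u,u'\rangle_*=\sum_ku_k^\top A_{kk}u'_k$, which is an inner product.

**Lemma 1** (Dubrule, 1983). *For $A=(G+\lambda I)^{-1}$ we have $A_{k,-k}=-A_{kk}W_k$. Hence $y^\top At=\langle t,y-g\rangle_*$ for every $t$.*

**Proposition 1.** *Let $A=(G+\lambda I)^{-1}$, and condition on the mediators, $y$ and $t$. Then*

$$\bar\gamma=\frac{b\,\langle t,\,y-g\rangle_*}{\kappa+b^2y^\top Ay+s^2\operatorname{tr}A},\qquad \mathbb P\big(|\hat\gamma-\bar\gamma|>u\tau\big)\le\frac{33\zeta}{ru^2}\quad\text{for }0<u\le1.$$

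The proofs are in Appendix A. Suppose teacher and student use the same learning rule, so that $t=g\ne0$. The numerator is then $b(c-1)\langle g,g\rangle_*$, where $c=\langle y,g\rangle_*/\langle g,g\rangle_*$ is the teacher's weighted out-of-fold calibration slope. An underconfident teacher ($c>1$) teaches the shortcut forwards, and an overconfident teacher ($c<1$) teaches it backwards. Neither teacher has ever seen the shortcut.

## 5 Theory

We first locate the change of sign (section 5.1), then treat arbitrary teachers (section 5.2), and finally let $n\to\infty$ under a fixed distribution (section 5.3).

In sections 5.1 and 5.2 the mediators are fixed and arbitrary, and

$$y=\mu+\varepsilon,\qquad \mu\sim\mathcal N(0,G),\quad\varepsilon\sim\mathcal N(0,\sigma^2I),\quad\eta\sim\mathcal N(0,s^2I),\tag{2}$$

all independent, with $\sigma>0$. Thus $\mu$ lists the values of a regression function drawn from the Gaussian process of the student's kernel. Expectations average over $\mu$, $\varepsilon$, $\eta$ and the seed. We write $\Sigma=G+\sigma^2I$. For every draw of the regression function, $\beta=b\sigma^2/(b^2\sigma^2+s^2)$.

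**Lemma 2.** *Under (2), every quadratic student satisfies the following.*

*(i) If $r>2$, then $|\mathbb E\hat\gamma-\bar\gamma|\le\tau\sqrt{2/(r-2)}$ for any square-integrable $t$.*

*(ii) If $r\ge8$ and $(v,t)$ is centered and jointly Gaussian, then $\mathbb E|\hat\gamma-\bar\gamma|\le6\tau/\sqrt r$.*

For a ridge student with fixed $\lambda>0$, the eigenvalues of $A^{1/2}\operatorname{Cov}(v)A^{1/2}$ lie between $b^2$ and $(b^2\sigma^2+s^2)/\lambda$. If $\mathbb E\|t\|^2=O(n)$, both errors are therefore $O(n^{-1/2})$, uniformly over kernels and mediators.

### 5.1 Exactly one penalty gives invariance

A *spectral teacher* outputs $t_k=G_{k,-k}\,\psi(G_{-k,-k})\,y_{-k}$ for a function $\psi$ that is positive on $(0,\infty)$. This includes ridge regression with any penalty, minimum-norm interpolation, and gradient flow stopped at any positive time.

**Proposition 2.** *Assume (2).*

*(i) For every spectral teacher, the student with penalty $\lambda$ has*

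$$\bar\gamma=(\lambda-\sigma^2)\frac{bJ}{\mathbb ED},\qquad J=\sum_k\operatorname{tr}\Big(A_{kk}\,G_{k,-k}\,\psi(G_{-k,-k})\,W_k^\top\Big).$$

*Moreover, $J>0$ unless all entries of $G$ between different folds vanish.*

*(ii) If $\lambda=\sigma^2$ and $n\ge5$, then every cross-fitted teacher gives $\bar\gamma=0$ and*

$$\mathbb E|\hat\gamma|\le\frac{\sqrt{(Kb^2\sigma^2+s^2)\,\mathbb E\|t\|^2}}{b^2\sigma^2(n-4)}.$$

*(iii) Suppose the graph of nonzero entries of $G$ is connected. If a quadratic student has $\bar\gamma=0$ for all partitions into $K$ equal folds and all cross-fitted teachers, then $A$ is a multiple of $(G+\sigma^2I)^{-1}$.*

Appendix B proves Lemma 2 and Proposition 2. By (i), the student's penalty alone sets the direction of the shortcut. The number of folds and the teacher's regularization affect only its size. Part (ii) allows any teacher, however overfit or wrong, and its bound contains no measure of model complexity.

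Compare this with the perfect teacher $t=\mu$, for which $\mathbb EN=b\operatorname{tr}(AG)>0$ whenever $G\neq0$. A penalized student uses the shortcut as a cheap proxy for that teacher. Cross-fitting supplies an opposing bias, and the two cancel at $\lambda=\sigma^2$.

### 5.2 Accurate teachers cannot avoid the reversal

One might hope that a cleverer teacher would protect a lightly penalized student. For whitened features, $G=aP$ with $a>0$ and $P$ a projection of rank $0<p<n$, we can rule this out. Define the share of signal learned by the teacher as

$$\rho=\mathbb E[\mu^\top t]\,/\,\mathbb E\|\mu\|^2.$$

By Cauchy–Schwarz, $\rho\ge1-(\mathbb E\|t-\mu\|^2/\mathbb E\|\mu\|^2)^{1/2}$. Thus $\rho>0$ for every teacher that beats the zero predictor.

**Proposition 3.** *In (i) and (ii), assume (2) with $G=aP$, and let $t$ be any cross-fitted vector.*

*(i) The student with penalty $\lambda>0$ has*

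$$\bar\gamma=(\lambda-\sigma^2)\,\rho\,\frac{b\,a\,p}{\lambda(a+\lambda)\,\mathbb ED}.$$

*(ii) The least-squares student has $r=n-p$ and*

$$\bar\gamma=-\rho\,\frac{p}{n-p}\,\beta.$$

*(iii) Instead, fix $\mu=\Phi\theta$ in (2), for any $\theta$ and any $n\times p$ matrix $\Phi$ such that $p\le n-2$ and every $\Phi_{-k}$ has rank $p$. If the teachers and the student use least squares with mediator features $\Phi$, then $\mathbb E\hat\gamma=-\beta p/(n-p)$ exactly. Training the student on the true labels gives $\mathbb E\hat\gamma=\beta$.*

The proof is in Appendix C. The teacher enters the mean weight only through $\rho$, so the more signal it learns, the stronger the reversal. When $\rho p>n-p$, the cross-fitted least-squares student puts more mean weight on the shortcut, in absolute value, than a student with no teacher.

### 5.3 The reversal can survive unlimited data

We now drop the prior and return to binary labels and shortcuts. The data are i.i.d., $M$ is uniform on $[0,1]$, $Y\in\{\pm1\}$, and $V=Y\xi$ with $\mathbb E\xi=b\in(0,1)$. Assume that $\mu(m)=\mathbb E[Y\mid M=m]$ is continuous and that $q=\int_0^1\mu^2<1$. Then

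$$\beta=\frac{b(1-q)}{1-b^2q}>0.$$

The student is the smoothest interpolant. For a fixed $\kappa\ge0$, it minimizes $\int_0^1h'^2+\kappa\gamma^2$ subject to $h(m_i)+\gamma v_i=t_i$ for all $i$.

We consider two interpolating teachers. The first is piecewise-linear interpolation, extended by constants. The second is inverse-distance weighting,

$$\hat g(m)=\frac{\sum_jy_j/|m-m_j|}{\sum_j1/|m-m_j|},\qquad \hat g(m_j)=y_j.$$

The second teacher is consistent: when $M$ has a density and $Y$ is bounded, its $L^1(P_M)$ error tends to zero in probability (Devroye et al., 1998).

**Proposition 4.** *The following limits hold in probability as $n\to\infty$.*

*(i) With the true labels, or with either teacher and no cross-fitting, $\hat\gamma\to\beta$.*

*(ii) With any $[-1,1]$-valued teacher trained on independent data, $\hat\gamma\to0$.*

*(iii) With either teacher and $K$-fold cross-fitting, $\hat\gamma+(1-1/K)\beta\to0$. Here $K\ge2$ may be any divisor of $n$. In particular, leave-one-out cross-fitting gives $\hat\gamma\to-\beta$.*

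Let $R_{b'}$ be the student's squared-error risk in the target distribution with $\mathbb E\xi=b'$.

**Corollary 1.** *Use the inverse-distance teacher. If it is trained on an independent sample of growing size, then $\max_{v=\pm1}\int_0^1|\hat h(m)+\hat\gamma v-\mu(m)|\,dm\to0$ in probability. If it is cross-fitted with fixed $K$, and $\gamma_\infty=-(1-1/K)\beta$, then*

$$R_{b'}-R_b\to-2\gamma_\infty(b'-b)(1-q+bq\gamma_\infty)\quad\text{in probability.}$$

*For $q\le1/2$ this limit has the sign of $b'-b$.*

Both proofs are in Appendix D. Each pair $(x_i,t_i)$ has the same law under cross-fitting as under an independent teacher trained on $n-n/K$ points. The failure is caused entirely by dependence between pairs. For $q\le1/2$, the cross-fitted student does best when the shortcut is flipped at test time.

## 6 Worked Examples

### 6.1 Cross-fitting vs other sources of labels

Let each of $p$ mediator values appear twice, once in each of two folds. Give the values independent $\mathcal N(0,1)$ effects, so that $G=2P$, and take $b=s=\sigma=1$ and $\kappa=0$. The Bayes cross-fitted teacher gives each point half the label of its twin, so $t=(2P-I)y/2$. Substituting $\lambda A=I-\frac{2}{\lambda+2}P$ into Definition 2 gives Table 1. By Lemma 2, its entries are also the limits of $\hat\gamma$ as $p\to\infty$.

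Table 1: Mean shortcut weights. The column $\lambda=0$ is least squares.

| Student's labels | $\bar\gamma$ | $\lambda=0$ | $\lambda=1$ | $\lambda=4$ |
|---|---|---|---|---|
| True labels | $(2+4\lambda)/(4+6\lambda)$ | $1/2$ | $3/5$ | $9/14$ |
| Perfect teacher $\mu$ | $2\lambda/(4+6\lambda)$ | $0$ | $1/5$ | $2/7$ |
| Bayes teacher, one fresh label per value | $\lambda/(4+6\lambda)$ | $0$ | $1/10$ | $1/7$ |
| Bayes teacher, cross-fitted | $(\lambda-1)/(4+6\lambda)$ | $-1/4$ | $0$ | $3/28$ |

### 6.2 Undoing the reversal

Since $\hat\gamma$ is linear in $t$, mixing the true labels back in can restore invariance. Train the student on $(1-\alpha)t+\alpha y$. In Proposition 3(iii), $\alpha=p/n$ gives $\mathbb E\hat\gamma=0$. In Proposition 4(iii), $\alpha=(K-1)/(2K-1)$ gives $\hat\gamma\to0$. Neither choice depends on the strength of the shortcut.

In the setting of section 5.3 with fixed $K$, one can instead train a separate student on each fold and average them. Proposition 4(ii) applies to each of these students.

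## 7 Conclusion

We computed how much of a shortcut reaches an additive student through cross-fitted mediator teachers. Pooling out-of-fold labels creates a bias against the shortcut. In the Gaussian process model it offsets the bias of regularization at one penalty, for every teacher. With less regularization it takes over, and for an interpolating student it can persist in the limit.

**Limitations and Future Work.** Our results concern squared loss, one shortcut, and students that are additive in the mediator and the shortcut. The threshold $\lambda=\sigma^2$ assumes that the student's kernel matches the prior, although Propositions 1, 3(iii) and 4 use no prior. We ran no experiments, and nothing here conflicts with the gains that Zapzalka & Makar report for cross-fitting in deep networks. Whether such networks cross into the reversed regime with longer training remains open.

## References

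D. Ackerberg and P. Devereux. Improved JIVE estimators for overidentified linear models with and without heteroskedasticity. *Review of Economics and Statistics*, 2009.

J. Angrist, G. Imbens, and A. Krueger. Jackknife instrumental variables estimation. *Journal of Applied Econometrics*, 1999.

G. Austin, I. Pe'er, and T. Korem. Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652, 2024.

T. Dao, G. Kamath, V. Syrgkanis, and L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021.

L. Devroye, L. Györfi, and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 1998.

O. Dubrule. Cross validation of kriging in a unique neighborhood. *Mathematical Geology*, 1983.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

B. Fava. Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944, 2026.

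R. Geirhos et al. Shortcut learning in deep neural networks. *Nature Machine Intelligence*, 2020.

K. Jiang, R. Mukherjee, S. Sen, and P. Sur. A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. arXiv:2205.10198, 2022.

D. U. Jo and D. Um. Whether to distill across modalities: An exact gain identity and a decision rule. arXiv:2612.33771, 2026.

M. Kolesár. Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper, 2013.

D. Lopez-Paz, L. Bottou, B. Schölkopf, and V. Vapnik. Unifying distillation and privileged information. *ICLR*, 2016.

M. Makar et al. Causally motivated shortcut removal using auxiliary labels. *AISTATS*, 2022.

L. Prokhorenkova et al. CatBoost: Unbiased boosting with categorical features. *NeurIPS*, 2018.

J. Rice. Convergence rates for partially splined models. *Statistics & Probability Letters*, 1986.

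T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 2009.

V. Veitch, A. D'Amour, S. Yadlowsky, and J. Eisenstein. Counterfactual invariance to spurious correlations: Why and how to pass stress tests. arXiv:2106.00545, 2021.

K. Yamamoto and M. Wainwright. Residual-as-teacher: Mitigating bias propagation in student–teacher estimation. arXiv:2603.25466, 2026.

D. Zapzalka and M. Makar. Teaching invariance using privileged mediation information. *Transactions on Machine Learning Research*. openreview.net/forum?id=8ZLhuo32Kz.

## A Section 4 Proofs

Throughout the appendices, $\bar D=\mathbb ED$ and $d=\bar D/r$. Cauchy–Schwarz gives $|N|\le(t^\top At)^{1/2}D^{1/2}$, and hence $|\bar\gamma|\le\tau$.

*Proof of Lemma 1.* The $(k,-k)$ block of $A(G+\lambda I)=I$ reads $A_{kk}G_{k,-k}+A_{k,-k}(G_{-k,-k}+\lambda I)=0$. So $A_{k,-k}=-A_{kk}W_k$ and $(Ay)_k=A_{kk}(y_k-g_k)$. □

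*Proof of Proposition 1.* We have $\mathbb EN=b\,y^\top At$ and $\bar D=\kappa+b^2y^\top Ay+s^2\operatorname{tr}A$. Lemma 1 gives the formula for $\bar\gamma$.

If $\tau=0$ then $N=0$, so assume $\tau>0$. Here $d=s^2\|A\|_{\rm op}$, and

$$\operatorname{Var}N=s^2\|At\|^2\le d\,t^\top At=\tau^2\bar D^2/r.$$

Next, $D-\bar D=2b\,y^\top A\eta+(\eta^\top A\eta-s^2\operatorname{tr}A)$. The first term has variance at most $4d\,b^2y^\top Ay$. The second has variance

$$\sum_iA_{ii}^2(\mathbb E\eta_i^4-s^4)+2s^4\sum_{i\ne j}A_{ij}^2\le\zeta s^4\|A\|_F^2\le\zeta d\,s^2\operatorname{tr}A.$$

Since $\zeta\ge4$, we get $\operatorname{Var}D\le2\zeta\bar D^2/r$. By Chebyshev's inequality, $|N-\mathbb EN|\le u\tau\bar D/2$ and $|D-\bar D|\le u\bar D/4$ both hold outside an event of probability at most $(4+32\zeta)/(ru^2)\le33\zeta/(ru^2)$. When they hold,

$$|\hat\gamma-\bar\gamma|=\frac{|(N-\mathbb EN)-\bar\gamma(D-\bar D)|}{D}\le\frac{3u\tau\bar D/4}{3\bar D/4}=u\tau.\qquad\square$$

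## B Section 5.1 Proofs

*Proof of Lemma 2.* In law, $D=\kappa+\sum_jd_jZ_j^2$, where the $Z_j$ are independent standard normals and $d_j\in[0,d]$ are the eigenvalues of $A^{1/2}\operatorname{Cov}(v)A^{1/2}$. For $u\ge0$, concavity gives $\log(1+2ud_j)\ge(d_j/d)\log(1+2ud)$. Also $2u\kappa\ge(\kappa/d)\log(1+2ud)$. Hence $\mathbb Ee^{-uD}\le(1+2ud)^{-r/2}$. Integrating against $du$ and $u\,du$ yields

$$\mathbb ED^{-1}\le\frac1{d(r-2)}\quad(r>2),\qquad\mathbb ED^{-2}\le\frac1{d^2(r-2)(r-4)}\quad(r>4).$$

(i) We have $\mathbb E\hat\gamma-\bar\gamma=\mathbb E[N(\bar D-D)/D]/\bar D$. By the bound on $|N|$ and Cauchy–Schwarz, its square is at most

$$\frac{\tau^2}{\bar D}\,\mathbb E\frac{(D-\bar D)^2}{D}=\tau^2\big(\bar D\,\mathbb ED^{-1}-1\big)\le\frac{2\tau^2}{r-2}.$$

(ii) Let $(v',t')$ be an independent copy of $(v,t)$. Isserlis' formula and Cauchy–Schwarz give

$$\operatorname{Var}N=\mathbb E(v^\top At')^2+\mathbb E[(v^\top At')(v'^\top At)]\le2\,\mathbb E(v^\top At')^2\le2d\,\mathbb E[t^\top At]=\frac{2\tau^2\bar D^2}r.$$

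Also $\operatorname{Var}D=2\sum_jd_j^2\le2\bar D^2/r$. So the centered variable $N-\bar\gamma D$ has $L^2$ norm at most $2\sqrt2\,\tau\bar D/\sqrt r$. For $r\ge8$, the $L^2$ norm of $1/D$ is at most $2/\bar D$. Cauchy–Schwarz now gives $\mathbb E|\hat\gamma-\bar\gamma|\le4\sqrt2\,\tau/\sqrt r$. □

*Proof of Proposition 2.* Since $\eta$ is independent of $(y,t)$, we have $\mathbb EN=b\,\mathbb E[y^\top At]$.

(i) Write $t=Hy$. The diagonal blocks of $H$ vanish, so $\operatorname{tr}H=0$. Since $\Sigma A=I+(\sigma^2-\lambda)A$,

$$\mathbb E[y^\top AHy]=\operatorname{tr}(\Sigma AH)=(\sigma^2-\lambda)\operatorname{tr}(AH).$$

By Lemma 1,

$$\operatorname{tr}(AH)=\sum_k\operatorname{tr}(H_{k,-k}A_{-k,k})=-\sum_k\operatorname{tr}(H_{k,-k}W_k^\top A_{kk})=-J.$$

The $k$th term of $J$ is $\operatorname{tr}(A_{kk}^{1/2}G_{k,-k}F_kG_{-k,k}A_{kk}^{1/2})$, where $F_k=\psi(G_{-k,-k})(G_{-k,-k}+\lambda I)^{-1}$. The matrix $F_k$ is positive definite on the range of $G_{-k,-k}$. This range contains the columns of $G_{-k,k}$ because $G\succeq0$. As $A_{kk}\succ0$, the term is positive unless $G_{-k,k}=0$.

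(ii) Now $A=\Sigma^{-1}\preceq\sigma^{-2}I$. The Gaussian vector $z=Ay$ has $\operatorname{Cov}(z)=A$ and $\operatorname{Cov}(z,y)=I$. So $z_k$ is independent of $y_{-k}$ and the seed, and hence of $t_k$. It follows that

$$\mathbb E[z_k^\top t_k]=0,\qquad\mathbb E(z_k^\top t_k)^2=\mathbb E[t_k^\top A_{kk}t_k]\le\mathbb E\|t_k\|^2/\sigma^2.$$

Summing over folds gives $\mathbb EN=0$ and

$$\mathbb EN^2=b^2\,\mathbb E\Big(\sum_kz_k^\top t_k\Big)^2+s^2\,\mathbb E\|At\|^2\le\frac{Kb^2\sigma^2+s^2}{\sigma^4}\,\mathbb E\|t\|^2.$$

Since $\operatorname{Cov}(A^{1/2}v)\succeq b^2I$, the variable $D$ stochastically dominates $b^2\chi^2_n$. Thus $\mathbb ED^{-2}\le b^{-4}(n-4)^{-2}$, and Cauchy–Schwarz gives the bound.

(iii) Given $i\ne j$, choose folds that separate them. Let $t_i=y_j$, and let all other teacher labels be zero. This vector is cross-fitted, and $\mathbb E[y^\top At]=(A\Sigma)_{ij}$. So $\Lambda=A\Sigma$ is diagonal. Symmetry of $A=\Lambda\Sigma^{-1}$ gives $\Lambda\Sigma=\Sigma\Lambda$, so $\Lambda_{ii}=\Lambda_{jj}$ whenever $G_{ij}\ne0$. By connectedness, $\Lambda$ is a multiple of $I$. □

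## C Section 5.2 Proofs

*Proof of Proposition 3.* The noise $\varepsilon_k$ is independent of $t_k$. Also, the conditional mean of $\mu$ given $y$ and the seed is $\frac a{a+\sigma^2}Py$. Since $\mathbb E[\mu^\top t]=\rho ap$, these two facts give, respectively,

$$\mathbb E[y^\top t]=\rho ap,\qquad\mathbb E[y^\top Pt]=\rho(a+\sigma^2)p.$$

(i) Here $A=\lambda^{-1}\big(I-\frac a{a+\lambda}P\big)$, so

$$\mathbb EN=\frac{b\rho ap}\lambda\Big(1-\frac{a+\sigma^2}{a+\lambda}\Big)=\frac{b\rho ap\,(\lambda-\sigma^2)}{\lambda(a+\lambda)}.$$

(ii) Here $A=Q:=I-P$, so $\mathbb EN=-b\rho\sigma^2p$. Since $\operatorname{Cov}(Qv)=(b^2\sigma^2+s^2)Q$, we have $\bar D=(b^2\sigma^2+s^2)(n-p)$ and $r=n-p$.

(iii) Let $P$ project onto the columns of $\Phi$, and let $Q=I-P$. Both choices of labels have the form $t=Hy$ with $H\Phi=\Phi$. Thus $HP=P$ and $Qt=QHQ\varepsilon$.

Put $u=b\varepsilon+\eta$, so that $Qv=Qu$. Then $\varepsilon=\beta u+e$, with $e$ centered Gaussian and independent of $u$, and

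$$\hat\gamma=\frac{u^\top QHQ(\beta u+e)}{\|Qu\|^2}.$$

This is integrable because $n-p\ge2$. The term in $e$ has mean zero, and $Qu/\|Qu\|$ is uniform on the unit sphere of the range of $Q$. Therefore

$$\mathbb E\hat\gamma=\beta\,\frac{\operatorname{tr}(HQ)}{n-p}=\beta\,\frac{\operatorname{tr}H-p}{n-p}.$$

Finally, $\operatorname{tr}H=0$ for cross-fitted labels and $\operatorname{tr}H=n$ for the true labels. □

## D Section 5.3 Proofs

The student's shortcut weight is determined by unusually close pairs of mediators. We show that such pairs exchange labels when they lie in different folds.

Relabel the points so that $m_1<\dots<m_n$. Write $\mu_i=\mu(m_i)$, $\Delta u_i=u_{i+1}-u_i$ for any vector $u$, and $\delta_i=\Delta m_i$. For $1\le i<n$, define

$$w_i=\frac{\delta_i^{-1}}{\sum_j\delta_j^{-1}},\qquad T_i=\sum_{j\notin\{i,i+1\}}\frac1{\operatorname{dist}(m_j,[m_i,m_{i+1}])},\qquad\epsilon_i=\delta_iT_i.$$

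Let $z_i=1$ if points $i$ and $i+1$ lie in different folds, and $z_i=0$ otherwise.

For a given $\gamma$, the optimal $h$ is piecewise linear with constant ends, and $\int h'^2=\sum_i(\Delta t_i-\gamma\Delta v_i)^2/\delta_i$. Hence

$$\hat\gamma=\frac{\sum_iw_i\,\Delta v_i\,\Delta t_i}{\kappa_n+\sum_iw_i(\Delta v_i)^2},\qquad0\le\kappa_n\le\frac\kappa{n-1}.\tag{3}$$

**Lemma D.1.** *For either cross-fitted teacher, $|\Delta t_i+z_i\Delta y_i|\le4\min(1,\epsilon_i)$.*

*Proof.* All labels lie in $[-1,1]$, which gives the bound $4$.

Suppose $z_i=1$. The teacher of point $i$ was trained on point $i+1$. The inverse-distance teacher gives that point weight $1/\delta_i$, and gives the others total weight at most $T_i$. The piecewise-linear teacher has slope at most $2T_i$ in absolute value on $[m_i,m_{i+1}]$. In both cases $|t_i-y_{i+1}|\le2\epsilon_i$. By symmetry, $|t_{i+1}-y_i|\le2\epsilon_i$.

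Suppose $z_i=0$. Both points have the same teacher, which was trained on neither. The piecewise-linear teacher obeys the same slope bound, so $|\Delta t_i|\le2\epsilon_i$. For the inverse-distance teacher, each weight changes by a factor between $(1+\epsilon_i)^{-1}$ and $1+\epsilon_i$ from $m_i$ to $m_{i+1}$. Each normalized weight therefore keeps at least a fraction $(1+\epsilon_i)^{-2}$ of its value. The two normalized weight vectors differ by at most $2(1-(1+\epsilon_i)^{-2})\le4\epsilon_i$ in $\ell^1$, which bounds $|\Delta t_i|$. □

**Lemma D.2.** *In probability, (a) $\max_iw_i\to0$, (b) $\sum_iw_i\min(1,\epsilon_i)\to0$, and (c) $\sum_iw_i\mu_i\mu_{i+1}\to q$.*

*Proof.* Represent the uniform spacings as $\delta_i=e_i/Z$, where $e_0,\dots,e_n$ are independent standard exponentials with sum $Z$. Then $w_i=e_i^{-1}/S$, where $S=\sum_{i=1}^{n-1}e_i^{-1}$. Note that

$$u^{-1}-\tfrac12u^{-2}\le\mathbb P(e_i^{-1}>u)\le\min(1,u^{-1}).$$

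(a) The variable $\min(e_i^{-1},n)$ has mean at least $\log n-\frac12$ and second moment at most $2n$. By Chebyshev's inequality, $S\ge\frac12n\log n$ with probability tending to one. Since $\max_ie_i^{-1}=O_P(n)$, the claim follows.

(b) Put $U_i=T_i/Z$, so that $w_i\min(1,\epsilon_i)=\min(e_i^{-1},U_i)/S$. The variable $U_i$ is independent of $e_i$. For each $l\le n$, it contains at most two terms that are reciprocals of a sum of $l$ exponentials, and it has no other terms. Such a term has mean $1/(l-1)$ when $l\ge2$. When $l=1$, its square root has mean $\sqrt\pi$. Therefore

$$\mathbb E\sqrt{1+U_i}\le2\sqrt\pi+\sqrt{3+2\log n}.$$

Integrating the tail bound and applying Jensen's inequality gives

$$\mathbb E\min(e_i^{-1},U_i)\le1+\mathbb E\log(1+U_i)\le1+2\log\mathbb E\sqrt{1+U_i}=O(\log\log n).$$

With the lower bound on $S$, the sum in (b) is $O_P(\log\log n/\log n)$.

(c) We have $\max_i|m_i-i/n|\to0$ in probability, and $\mu$ is uniformly continuous. So we may replace $\mu_i\mu_{i+1}$ by $\mu(i/n)^2$. The average of these numbers tends to $q$. Let $c_i\in[-1,1]$ be their deviations from that average. The $w_i$ are exchangeable and $\sum_ic_i=0$, so

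$$\mathbb E\Big(\sum_iw_ic_i\Big)^2=(\mathbb Ew_1^2-\mathbb Ew_1w_2)\sum_ic_i^2\le\mathbb E\sum_iw_i^2\le\mathbb E\max_iw_i\to0.\qquad\square$$

*Proof of Proposition 4.* Condition on the mediators and the folds. The pairs $(y_i,v_i)$ are independent, with $\mathbb Ey_i=\mu_i$, $\mathbb Ev_i=b\mu_i$ and $\mathbb E[v_iy_i]=b$. Hence

$$\mathbb E(\Delta v_i)^2=2(1-b^2\mu_i\mu_{i+1}),\qquad\mathbb E[\Delta v_i\Delta y_i]=2b(1-\mu_i\mu_{i+1}).$$

Consider any $w$-weighted sum of uniformly bounded terms whose $i$th term depends only on points $i$ and $i+1$. Its conditional variance is $O(\max_iw_i)$. By Lemma D.2(a), it equals its conditional mean up to $o_P(1)$. With Lemma D.2(c), the denominator of (3) therefore tends to $2(1-b^2q)$.

(i) Both teachers interpolate, so $t=y$. The numerator of (3) tends to $2b(1-q)$.

(ii) Condition also on the teacher, which fixes $t$. The numerator has conditional mean $b\sum_iw_i\Delta\mu_i\Delta t_i$. This is at most $2\max_i|\Delta\mu_i|=o_P(1)$ in absolute value.

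(iii) By Lemmas D.1 and D.2(b), the numerator equals

$$-\sum_iw_iz_i\Delta v_i\Delta y_i+o_P(1)=-2b\sum_iw_iz_i(1-\mu_i\mu_{i+1})+o_P(1).$$

The folds of the sorted points form a uniformly random balanced partition, independent of the sorted mediators. Let $n_0=n/K$. If $n_0=1$, every $z_i$ equals one. Otherwise, for $|i-j|\ge2$,

$$\mathbb P(z_i=0)=\frac{n_0-1}{n-1},\qquad\mathbb P(z_j=0\mid z_i=0)=\frac{n(n_0-1)-4n_0+6}{(n-2)(n-3)}.$$

In all cases $\mathbb Ez_i=1-1/K+O(1/n)$, and $\operatorname{Cov}(z_i,z_j)=O(1/n)$ for $|i-j|\ge2$, uniformly in $K$. Given the sorted mediators, the last weighted sum thus has variance $O(\max_iw_i+1/n)$. So the numerator is $-2b(1-1/K)(1-q)+o_P(1)$. Dividing by the denominator completes the proof. □

*Proof of Corollary 1.* For $u\in\mathbb R^n$, let $Lu=\sum_iu_i\phi_i$ be its piecewise-linear interpolant with constant ends. Then $\hat h=Lt-\hat\gamma Lv$. Each $\ell_i=\int_0^1\phi_i$ is at most the sum of the two spacings adjacent to $m_i$, so $\sum_i\ell_i^2=O_P(1/n)$.

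Under either scheme, each point (before sorting) is independent of its own teacher, which is bounded and consistent. Hence $n^{-1}\sum_i(t_i-\mu_i)^2\to0$ in probability. By Cauchy–Schwarz and the uniform continuity of $\mu$,

$$\int_0^1|Lt-\mu|\le\sum_i\ell_i|t_i-\mu_i|+o_P(1)=o_P(1).$$

Since $|Lv|\le1$, the first claim follows from Proposition 4(ii).

For the second claim, expanding the square gives

$$R_{b'}=\mathbb E(Y-\hat h(M))^2+\hat\gamma^2-2\hat\gamma b'\Big(1-\int_0^1\mu\hat h\Big),$$

where the expectation is over a test point and does not depend on $b'$. Given the mediators, $\int\mu\,Lv$ has mean $bq+o_P(1)$ and variance at most $\sum_i\ell_i^2$. Thus $\int\mu\hat h\to q-bq\gamma_\infty$, which yields the stated limit. Finally, $\gamma_\infty<0$, and for $q\le1/2$,

$$1-q+bq\gamma_\infty\ge1-q-bq\beta=(1-q)\,\frac{1-2b^2q}{1-b^2q}>0.\qquad\square$$
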